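# Differentially Private Empirical Risk Minimization without Lipschitz Assumptions: Nearly Tight Error Bounds for Every Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private empirical risk minimization when each data point's loss is known only to be convex and $[0,1]$-valued on a convex body $\mathcal C\subset\mathbb R^p$. The exponential sampling algorithm of Bassily, Smith and Thakurta has excess risk $O(p/\epsilon)$ in this setting. Their better rate of about $\sqrt p/\epsilon$ for $(\epsilon,\delta)$-privacy requires a bound on the gradients.

We determine the optimal $(\epsilon,\delta)$-private risk for every domain, up to logarithmic factors and a factor $O(p^2/\epsilon)$ in the number of data points. It is $S/\epsilon$, where $S$ measures the largest cube in a nonnegative affine image of $\mathcal C$. Up to logarithms, $S=\sqrt p$ for the Euclidean ball, so the Lipschitz assumption is unnecessary there. For density matrices $S=p^{3/4}$. For the $\ell_1$ ball, and for all polytopes with polynomially many facets, $S=p$. The theorem also allows any norm constraint on the gradients, and so includes Lipschitz losses in every norm.

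Our main algorithm alternates between decreasing the loss and recentering a public set that contains the minimizer. A second, polynomial-time algorithm shapes its noise using a self-concordant barrier. It is nearly optimal for the ball and for density matrices.

## 1 Introduction

Convex empirical risk minimization (ERM) is among the most studied tasks in differential privacy. Bassily, Smith and Thakurta [BST14] found its two basic rates. For Lipschitz losses on a bounded subset of $\mathbb R^p$, the worst-case excess risk is $p/\epsilon$ under pure privacy and about $\sqrt p/\epsilon$ under approximate privacy. The two upper bounds use their hypotheses differently. The first needs the Lipschitz constant only to bound the range of each loss, so it involves no norm. The second adds noise to gradients and relies on their Euclidean length throughout.

In this paper, we find the $(\epsilon,\delta)$ counterpart of the first bound. This determines, for each domain, how much approximate privacy gains over pure privacy.

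**Problem formulation.** Let $\mathcal C\subset\mathbb R^p$ be a convex body, that is, a compact convex set with nonempty interior. Let $\mathcal G\subseteq\mathbb R^p$ be a closed, origin-symmetric convex set with nonempty interior. A data point $d$ specifies a convex loss $\ell(\cdot;d):\mathcal C\to[0,1]$ that has a subgradient $\nabla\ell(\theta;d)\in\mathcal G$ at every interior point. All such losses are allowed. For a data set $\mathcal D=(d_1,\dots,d_n)$, put
$$\mathcal L(\theta)=\sum_{i=1}^n\ell(\theta;d_i).$$
An algorithm with output $\theta^{priv}\in\mathcal C$ has *excess risk* $\mathbb E\,\mathcal L(\theta^{priv})-\inf_{\mathcal C}\mathcal L$.

Our main case is $\mathcal G=\mathbb R^p$, which leaves the gradients unrestricted. Losses that are Lipschitz in a given norm are obtained, after shifting and rescaling, by taking $\mathcal G$ to be a ball of the dual norm.

**Motivation.** Losses built from logarithms, entropies or square roots are steep near the boundary of the domain, although their range is small. Consider maximum likelihood estimation of an $m\times m$ density matrix $\theta$ (real, positive semidefinite, trace one). The loss is $-\log\operatorname{tr}(d\theta)$, where $d$ is also a density matrix. Mixing $\theta$ with $I/m$ at weight $1/n$ raises the optimum by at most 2. Each loss then has range $\log(nm)$, but its Lipschitz constant can be of order $nm$. Bounds in terms of that constant are vacuous, and exponential sampling gives $\tilde O(m^2/\epsilon)$. We obtain $\tilde O(m^{3/2}/\epsilon)$.

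**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private [DMNS06, DKMMN06] if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$, whenever $\mathcal D'$ is obtained by replacing one point of $\mathcal D$. Let $R_n$ be the infimum, over such algorithms, of the worst-case excess risk. We assume $n\ge2$, $\epsilon\le1$ and $\delta\le1/2$.

**Setting parameters.** The problem is affine invariant, and so is the parameter that governs it.

**Definition 1.1 (Cube number).** Let $N\ge1$. An affine map $u=(u_1,\dots,u_k):\mathbb R^p\to\mathbb R^k$ is *$N$-admissible* if every $\nabla u_i$ lies in $\mathcal G$, and if $u_i\ge0$ and $\sum_iu_i\le N$ on $\mathcal C$. The *cube number* $S_N$ is the supremum of $kr$ over all $k$, $r$ and $N$-admissible $u$ such that
$$u(\mathcal C)\cap[0,1]^k\ \text{ contains an axis-parallel cube of side } r.$$

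We always have $S_N\le p$. The parameter $N$ limits how finely $u$ can resolve the boundary of $\mathcal C$.

| Domain | $(\epsilon,0)$-DP | $(\epsilon,\delta)$-DP, previous upper bound [BST14] | $(\epsilon,\delta)$-DP, this work (upper and lower) |
|---|---|---|---|
| Euclidean ball | $p/\epsilon$ | $p/\epsilon$ | $\sqrt p/\epsilon$ |
| $\ell_\kappa$ ball, fixed $1<\kappa<\infty$ | $p/\epsilon$ | $p/\epsilon$ | $p^{\max(1/2,\,1-1/\kappa)}/\epsilon$ |
| Density matrices | $p/\epsilon$ | $p/\epsilon$ | $p^{3/4}/\epsilon$ |
| $\ell_1$ ball | $p/\epsilon$ | $p/\epsilon$ | $p/\epsilon$ |
| Polytope with $\mathrm{poly}(p)$ facets | $p/\epsilon$ | $p/\epsilon$ | $p/\epsilon$ |

*Table 1: Excess risk for convex $[0,1]$-valued losses with $\mathcal G=\mathbb R^p$, for $n\ge6p^2/\epsilon$ and $0<\delta\le\epsilon/6$. Here and in $\tilde O(\cdot)$ we omit factors polynomial in $\log(np/\delta)$. The first three rows need only $n\ge 6p/\epsilon$.*

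### 1.1 Contributions

Our main result combines Theorems 3.6 and 4.1.

**Theorem 1.2.** *For every $\mathcal C$ and $\mathcal G$, if $0<\delta\le\epsilon/6$ and $n\ge4p/\epsilon$, then*
$$\frac{S_{\epsilon n/4}}{100\,\epsilon}\ \le\ R_n\ \le\ O\!\left(\frac{(1+S_{3p^2n})\,\log^{13}(np)\,\sqrt{\log(1/\delta)}}{\epsilon}\right).$$

We describe the ingredients by technique.

**A barrier-based algorithm.** The gradient of a bounded convex function is bounded in the local norm of any self-concordant barrier. Adding noise in that norm gives risk $\tilde O(\sqrt{\nu p}/\epsilon)$, where $\nu$ is the barrier parameter. This is efficient and settles the ball and density matrices. On other domains it can be polynomially suboptimal.

**Recentering.** For a general domain we maintain a public convex set $K$ that contains the minimizer, and a public point $x\in K$. On $(x+K)/2$, all gradients lie in an ellipsoid determined by $x$. Optimizing over this set halves the excess risk, with an error proportional to the Gaussian width of $K$ in the corresponding metric.

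Each such step may double the width. To restore it, we privately search for a better-centered point whose loss is not much larger. If the search fails, it supplies a hyperplane that cuts $K$. We construct a smoothed width that falls by a factor $1-\Omega(1/\log p)$ in either case. So $O(\log p)$ searches suffice per step, where an argument based on volume would allow polynomially many.

**Centers and cubes.** Recentering requires that every convex subset of $\mathcal C$ have a point at which its width is small. We prove that cubes are the only obstruction. If the best point has width $w$, then $S_N\ge w/\mathrm{polylog}(N)$.

**Lower bounds.** A cube in $u(\mathcal C)$ gives a reconstruction attack that uses only hinge losses and linear losses.

**What remains open.** The general algorithm is not claimed to run in polynomial time, and we have not optimized its logarithmic factors. The two sides of Theorem 1.2 evaluate $S_N$ at values of $N$ that differ by a factor $O(p^2/\epsilon)$. This does not affect Table 1, but it could matter for other domains. Our upper bounds hold for all $n$, but we do not characterize $R_n$ for $n<4p/\epsilon$.

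### 1.2 Other Related Work

Private ERM was introduced by Chaudhuri, Monteleoni and Sarwate [CMS11]. Talwar, Thakurta and Zhang [TTZ14] gave upper bounds in terms of Gaussian width for Euclidean Lipschitz losses. Losses that are Lipschitz in $\ell_\kappa$ norms were studied in [AFKT21, BGN21]. Gopi et al. [GLLST23] gave upper bounds in general norms in terms of a strongly convex regularizer. Other work replaces the Lipschitz constant by a moment of the gradient norm [LR23, Low26]. All of these results measure gradients in a fixed norm. We know of no earlier characterization for bounded convex losses.

For linear queries, geometric characterizations of the optimal error appear in [HT10, NTZ13, ENU20], and optimal Gaussian noise is studied in [NT24]. We take from that line of work the idea of optimizing the noise covariance and reading a lower bound from the dual solution. In our problem the sensitivity also depends on a point that must be found privately.

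Maintaining a public set around the minimizer follows the localization idea of [BST14]. Shrinking the domain to control gradients appears in [FKM05]. Section 2 uses the online algorithm of Abernethy, Hazan and Rakhlin [AHR12]. The subroutine in Section 3.1 is a form of follow-the-perturbed-leader with random playout [KV05, RSS12]. The cube number is a variant of the fat-shattering dimension. Lemma 5.1 is an elementary volumetric Sauer–Shelah bound, and sharper results of this kind are due to Vershynin [Ver05].

### 1.3 Additional Definitions

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for a standard Gaussian vector. The *Gaussian width* of $K$ is $w(K)=\mathbb E\max_{\theta\in K}\langle\gamma,\theta\rangle$. We use three standard facts.

- **(G1)** [BS16] Suppose vectors of Euclidean sensitivity $\Delta_j$ are chosen adaptively and released with noise $\sigma_j\gamma_j$. The transcript is $(\epsilon,\delta)$-differentially private if $\sum_j\Delta_j^2/(2\sigma_j^2)\le\epsilon^2/(16\log(1/\delta))$.
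- **(G2)** If $f$ is $L$-Lipschitz, then $\mathbb E\,e^{\lambda(f(\gamma)-\mathbb Ef(\gamma))}\le e^{\lambda^2L^2/2}$ for all $\lambda$.
- **(G3)** If $0\in K$, then $|\theta|\le\sqrt{2\pi}\,w(K)$ for all $\theta\in K$. This holds because $w(K)\ge\mathbb E\langle\gamma,\theta\rangle_+$.

### 1.4 Organization of this Paper

Section 2 gives the efficient algorithm and Section 3 the general one. Section 4 contains the lower bounds. Section 5 proves the geometric theorem used in Section 3. Appendix A computes the cube numbers behind Table 1.

## 2 Barriers and Efficient $(\epsilon,\delta)$-Differentially Private Optimization

Let $\psi$ be a $\nu$-self-concordant barrier for $\mathcal C$, with minimizer $\theta_1$. Write $\|g\|_\theta^*=|\nabla^2\psi(\theta)^{-1/2}g|$. We use two properties of barriers [NN94]. First, $\theta+v\in\mathcal C$ whenever $v^\top\nabla^2\psi(\theta)v<1$. Second, $\psi((1-\frac1n)\theta+\frac1n\theta_1)\le\psi(\theta_1)+\nu\log n$ for all $\theta\in\mathcal C$.

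**Algorithm 1** $\mathcal A_{\sf barrier}$: Gradient perturbation in local norms

1. Set $\sigma=8\sqrt{\log(2/\delta)}/\epsilon$. Let $T\ge n^2$ be the least integer with $T\ge64b^2\nu(\log n)/p$, where $b=\sqrt p+\sqrt{2\log(8T/\delta)}$. Set $\alpha=\sqrt{\nu(\log n)/p}\,/(\sigma T)$.
2. For $t=1,\dots,T$:
   - Draw $\gamma_t$ conditioned on $|\gamma_t|\le b$, and set $\hat g_t=\nabla\mathcal L(\theta_t)+\sigma\sqrt T\,\nabla^2\psi(\theta_t)^{1/2}\gamma_t$.
   - Set $\theta_{t+1}=\arg\min_\theta\ \alpha\langle\hat g_1+\dots+\hat g_t,\theta\rangle+\psi(\theta)$.
3. Output $\theta^{priv}=\frac1T\sum_{t\le T}\theta_t$.

**Theorem 2.1 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* If $v^\top\nabla^2\psi(\theta)v<1$, then $\langle\nabla\ell(\theta;d),v\rangle\le\ell(\theta+v;d)-\ell(\theta;d)\le1$. Hence $\|\nabla\ell(\theta;d)\|_\theta^*\le1$, and $\nabla^2\psi(\theta_t)^{-1/2}\nabla\mathcal L(\theta_t)$ has sensitivity 2.

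Without the conditioning, (G1) gives $(\epsilon,\delta/2)$-privacy. By (G2), the conditioning changes the transcript by at most $\delta/8$ in total variation. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second parameter. ∎

**Theorem 2.2 (Utility guarantee).** *Algorithm 1 has excess risk $O\big(\sqrt{\nu p\log n\log(1/\delta)}/\epsilon\big)$.*

*Proof.* We use the following regret bound.

**Lemma 2.3** ([AHR12]). *If $\alpha\|\hat g_t\|^*_{\theta_t}\le1/4$ for all $t$, then for every interior point $\theta'$,*
$$\sum_t\langle\hat g_t,\theta_t-\theta'\rangle\le2\alpha\sum_t(\|\hat g_t\|^*_{\theta_t})^2+\frac{\psi(\theta')-\psi(\theta_1)}{\alpha}.$$

The hypothesis follows from $\|\hat g_t\|^*_{\theta_t}\le n+\sigma\sqrt Tb\le2\sigma\sqrt Tb$ and the choice of $T$. Given the past, $\hat g_t$ has mean $\nabla\mathcal L(\theta_t)$, and its squared local norm has mean at most $n^2+\sigma^2Tp\le2\sigma^2Tp$.

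Fix $\theta\in\mathcal C$ and put $\theta'=(1-\frac1n)\theta+\frac1n\theta_1$. Then $\mathcal L(\theta')\le\mathcal L(\theta)+1$, and convexity gives
$$\mathbb E\,\mathcal L(\theta^{priv})-\mathcal L(\theta')\le4\alpha\sigma^2Tp+\frac{\nu\log n}{\alpha T}=5\sigma\sqrt{\nu p\log n}.\qquad∎$$

**Note (1).** The algorithm performs polynomially many barrier minimizations. The Euclidean ball has the barrier $-\log(1-|\theta|^2)$, with $\nu=1$. Density matrices have the barrier $-\log\det\theta$, with $\nu=m=O(\sqrt p)$. This gives the upper bounds in the first and third rows of Table 1.

**Note (2).** The barrier parameter does not determine the risk. On the product of a $p$-dimensional ball and a $\sqrt p$-dimensional cube, every barrier has $\nu\ge\sqrt p$ [NN94], so Theorem 2.2 gives no better than $p^{3/4}/\epsilon$. Running one copy of the algorithm on each factor and adding the two regret bounds gives $\tilde O(\sqrt p/\epsilon)$.

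## 3 Recentering and Nearly Optimal Private Optimization over Every Domain

Let $c$ be the centroid of $\mathcal C$. In this section we replace each loss by $\theta\mapsto\ell((1-\frac1n)\theta+\frac1nc;\,d)$, and we apply the same shrinking map to the final output. This raises $\inf\mathcal L$ by at most 1. The new $\mathcal L$ is continuous, so it has a minimizer $\theta^*$.

Define the compact set of functions
$$\mathcal U=\{u\text{ affine}:\ \nabla u\in\mathcal G,\ \ 0\le u\le(p+1)n\text{ on }\mathcal C\}.$$
For every $z\in\mathcal C$ and every $d$, the function $u=1-\ell(z;d)-\langle\nabla\ell(z;d),\cdot-z\rangle$ lies in $\mathcal U$ and has $u(z)\le1$. To see the upper bound, consider the corresponding function for the original loss. It is nonnegative on $\mathcal C$ and at most 1 at $(1-\frac1n)z+\frac1nc$, so it is at most $n$ at $c$. A nonnegative affine function on $\mathcal C$ is at most $p+1$ times its value at the centroid.

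Call an invertible matrix $B$ *feasible at* $x\in\mathcal C$ if
$$|B^{-\top}\nabla u|\le1+u(x)\quad\text{for all }u\in\mathcal U.$$
The vector $B^{-\top}\nabla u$ is the gradient of $u$ in the coordinates $B\theta$. If $z\in(x+\mathcal C)/2$, then $u(x)\le2u(z)$ for all $u\in\mathcal U$. So for such $z$, if $B$ is feasible at $x$, then
$$2B\text{ is feasible at }z,\qquad\text{and}\qquad|B^{-\top}\nabla\ell(z;d)|\le3.\tag{1}$$

The following theorem is proved in Section 5.

**Theorem 3.1 (Centers).** *Let $N=3p^2n$. There is a number $W\ge1$ with $W=O((1+S_N)\log^6N)$ and the following property. For every convex body $K\subseteq\mathcal C$, there are a point $x\in K$ and a matrix $B$ feasible at $x$ such that $w(BK)\le W$.*

### 3.1 Optimizing Near a Public Point

The subroutine below minimizes $\mathcal L$ over a set $Q\subseteq K$. It also returns an affine function that bounds the possible improvement on all of $K$.

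**Algorithm 2** $\mathcal A_{\sf local}$: Noisy gradients with a certificate

*Input:* a convex body $K\subseteq\mathcal C$, a point $x\in K$, a matrix $B$ feasible at $x$, a nonempty compact convex set $Q\subseteq(x+K)/2$, and a noise level $\sigma\ge3$.

1. Work in the coordinates $B(\theta-x)$. Set $T=n^2$ and $v_0=0$. Define
$$h(v)=\max_{\theta\in Q}\langle v,\theta\rangle,\qquad h_t(v)=\mathbb E\,h\big(v+\sigma\sqrt{2-t/T}\,\gamma\big).$$
2. For $t=1,\dots,T$, set
$$z_t=\nabla h_{t-1}(v_{t-1}),\qquad\hat g_t=\nabla\mathcal L(z_t)+\sigma\sqrt T\gamma_t,\qquad v_t=v_{t-1}-\hat g_t/T.$$
3. Output $z=\frac1T\sum_tz_t$ and the affine function $A(\theta)=\frac1T\sum_t\langle\hat g_t,z_t-\theta\rangle$.

Each $z_t$ is an average of maximizers of linear functions over $Q$, so $z_t\in Q$ and $z\in Q$.

**Lemma 3.2.** *Let $\beta\le1/e$ and $\tau\ge12\sigma\,w(BK)\sqrt{\log(1/\beta)}$. With probability at least $1-3\beta$,*
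$$A\le\tau\ \text{ on }Q,\qquad\text{and}\qquad\mathcal L(z)-\mathcal L(\theta)\le A(\theta)+\tau\ \text{ for all }\theta\in K.\tag{2}$$

*Proof.* In the new coordinates, let $w=w(K)$ and $\rho=\max_{\theta\in K}|\theta|$. By (G3), $\rho\le\sqrt{2\pi}\,w$. Put $g_t=\nabla\mathcal L(z_t)$, so that $|g_t|\le3n$ by (1). Define
$$D_t=h_t(v_t)-h_{t-1}(v_{t-1})+\langle\hat g_t,z_t\rangle/T.$$
Since $h\le h_T$,
$$\max_QA=h(v_T)+\frac1T\sum_t\langle\hat g_t,z_t\rangle\le h_0(0)+\sum_tD_t\le\sqrt2\,\sigma w+\sum_tD_t.$$

Gaussian integration by parts gives $\|\nabla^2h_t\|\le\rho/\sigma$. Averaging over $\gamma_t$ turns $h_t$ into $h_{t-1}$, so the conditional mean of $D_t$ is
$$h_{t-1}(v_{t-1}-g_t/T)-h_{t-1}(v_{t-1})+\langle g_t,z_t\rangle/T\ \le\ \frac{9\rho n^2}{2\sigma T^2}\ \le\ \frac{\rho\sigma}T.$$
Moreover, $D_t$ is a $(2\rho\sigma/\sqrt T)$-Lipschitz function of $\gamma_t$. Applying (G2) conditionally at each step shows that $\sum_tD_t\le\rho\sigma+2\rho\sigma\sqrt{2\log(1/\beta)}$, except with probability $\beta$. This gives the first claim.

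For the second, let $\bar\gamma=T^{-1/2}\sum_t\gamma_t$. By convexity,
$$\mathcal L(z)-\mathcal L(\theta)\le\frac1T\sum_t\langle g_t,z_t-\theta\rangle=A(\theta)-\frac\sigma{\sqrt T}\sum_t\langle\gamma_t,z_t\rangle+\sigma\langle\bar\gamma,\theta\rangle.$$
By (G2), the middle term is at most $\sigma\rho\sqrt{2\log(1/\beta)}$, and the maximum of the last term over $K$ is at most $\sigma w+\sigma\rho\sqrt{2\log(1/\beta)}$. Each of these bounds fails with probability at most $\beta$. ∎

### 3.2 A Smoothed Width

Gaussian width is not a suitable measure of progress. If $K$ is the convex hull of many pieces in independent subspaces, its width is roughly that of the widest piece, and cutting away that piece may gain almost nothing. We need a version that behaves like a soft maximum.

Set
$$q=2+\log_2p,\qquad s=1-1/q,\qquad\eta=1/(6q).$$
For a matrix $X$, let $\phi(X)$ be the sum of the $s$-th powers of its singular values. We use three classical inequalities, due respectively to Rotfel'd, Horn and Weyl (see [Bha97]).

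- **(S1)** $\phi(X+Y)\le\phi(X)+\phi(Y)$. Also, $\phi(BX)\le\|B\|^s\phi(X)$.
- **(S2)** The $(s/2)$-th powers of the singular values of $X^\top Y$ sum to at most $\sqrt{\phi(X)\phi(Y)}$.
- **(S3)** If, for every $j$, the product of the $j$ largest singular values of $X$ is at most that of $Y$, then $\phi(X)\le\phi(Y)$.

The last one implies
$$\phi\begin{pmatrix}X&Y\\0&Z\end{pmatrix}\ge\phi(X)+\phi(Z).\tag{3}$$
Indeed, compress the block matrix to the top $i$ singular directions of $X$ and the top $j$ of $Z$. The compression is block triangular, so its determinant is the product of those $i+j$ singular values. That determinant is at most the product of the $i+j$ largest singular values of the block matrix.

Let $\mathcal X(K)$ be the set of matrices $\mathbb E[\theta\gamma^\top]$, where $\gamma$ is a standard Gaussian vector of any dimension and $\theta$ is a $K$-valued function of $\gamma$. The supremum of the nuclear norm over $\mathcal X(K)$ is $w(K)$. To see this, note that $\mathbb E\langle\theta,O\gamma\rangle\le w(K)$ for every contraction $O$, with equality when $O=I$ and $\theta$ is the maximizer. Define
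$$\omega(K)=\sup_{X\in\mathcal X(K)}\phi(X),\qquad\Omega(K,x)=\min\{\omega(BK):B\text{ feasible at }x\}.$$
Since $p^{1-s}\le2$,
$$w(K)^s\le\omega(K)\le2\,w(K)^s.\tag{4}$$

For a convex body $K$ the minimum is attained. Feasibility bounds $B^{-1}$, a bound on $\omega(BK)$ bounds $B$, and $\omega(BK)$ is continuous in $B$ by (S1).

Multiplying $B$ on the left by an orthogonal matrix affects neither feasibility nor $\omega(BK)$. So, given two such matrices, we may change coordinates to make the first the identity and the second positive diagonal.

**Lemma 3.3.** *The sublevel sets of $\Omega(K,\cdot)$ are closed and convex.*

*Proof.* The function is continuous because $\mathcal U$ is compact, so it suffices to treat midpoints. Let $I$ be optimal at $x_0$, and let a positive diagonal $B$ be optimal at $x_1$. Then $B^{1/2}$ is feasible at the midpoint, because
$$|B^{-1/2}\nabla u|^2=\langle\nabla u,B^{-1}\nabla u\rangle\le(1+u(x_0))(1+u(x_1))\le\big(1+u(\tfrac{x_0+x_1}2)\big)^2.$$
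Since $(B^{1/2}X)^\top(B^{1/2}X)=X^\top(BX)$, (S2) gives $\omega(B^{1/2}K)\le\sqrt{\omega(K)\,\omega(BK)}$. ∎

The next lemma is the main step in the analysis. Suppose a subset of $K$ has a much better center than $x$ is for $K$. Then we gain either by passing to that subset or by moving toward its center.

**Lemma 3.4 (Cut or move).** *Let $K'\subseteq K\subseteq\mathcal C$ be convex bodies. Let $x,x'\in\mathcal C$ satisfy $\Omega(K',x')\le\eta^4\,\Omega(K,x)$. Then*
$$\Omega(K',x)\le(1-\eta)\,\Omega(K,x)\qquad\text{or}\qquad\Omega\big(K,(1-\eta)x+\eta x'\big)\le(1-\eta)\,\Omega(K,x).$$

*Proof.* Let $I$ be optimal for $(K,x)$, and let a positive diagonal $B'$ be optimal for $(K',x')$. Write $\Omega=\Omega(K,x)=\omega(K)$. Let $\Pi$ project onto the coordinates with $B'_{ii}\le\eta^3$, and put $\Pi^\perp=I-\Pi$. By (S1),
$$\omega(\Pi^\perp K')\le\eta^{-3}\,\omega(B'K')\le\eta\Omega.$$

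Take $X'\in\mathcal X(K')$ and $X\in\mathcal X(K)$, realized with independent Gaussian vectors. Averaging the two random points shows that the concatenation $\frac12[X',X]$ lies in $\mathcal X(K)$. By (S1) and (3),
$$2^s\Omega\ \ge\ \phi([X',X])\ \ge\ \phi([\Pi X',X])-\eta\Omega\ \ge\ \phi(\Pi X')+\phi(\Pi^\perp X)-\eta\Omega\ \ge\ \phi(X')+\phi(\Pi^\perp X)-2\eta\Omega.$$
Since $2^s\le2-1/q=2-6\eta$, taking suprema gives
$$\omega(K')+\omega(\Pi^\perp K)\le(2-4\eta)\,\Omega.$$

If $\omega(K')\le(1-\eta)\Omega$, the first alternative holds. Otherwise $\omega(\Pi^\perp K)\le(1-3\eta)\Omega$. In that case define $B$ by $B^{-1}=(1-\eta)I+\eta B'^{-1}$. By the triangle inequality, $B$ is feasible at $(1-\eta)x+\eta x'$. All its diagonal entries are at most $1/(1-\eta)$, and those in the range of $\Pi$ are at most $\eta^2$. Using (S1) and $s\ge1/2$,
$$\omega(BK)\le\frac{\omega(\Pi^\perp K)}{1-\eta}+\eta^{2s}\Omega\le(1-2\eta)\Omega+\eta\Omega=(1-\eta)\Omega.\qquad∎$$

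### 3.3 Our Construction

Put $\Omega_0=2W^s/\eta^4$. By Theorem 3.1 and (4), every convex body $K\subseteq\mathcal C$ has a *center*, by which we mean a point $x\in K$ with $\Omega(K,x)\le\eta^4\Omega_0$. Set
$$J=\lceil\log_2n\rceil\,(1+\lceil1/\eta\rceil),\qquad\sigma=\frac{20\sqrt{J\log(1/\delta)}}\epsilon,\qquad\beta=\frac1{4nJ},\qquad\tau=12\sigma(2\Omega_0)^{1/s}\sqrt{\log(1/\beta)}.$$
Every call to $\mathcal A_{\sf local}$ below uses the current $K$ and $x$, and a matrix $B$ that attains $\Omega(K,x)$.

**Algorithm 3** $\mathcal A_{\sf recenter}$: Descent with recentering

1. Set $K=\mathcal C$, and let $x$ be a center of $K$.
2. Repeat $\lceil\log_2n\rceil$ times:
   - **Descend.** Run $\mathcal A_{\sf local}$ with $Q=(x+K)/2$, and set $x\leftarrow z$.
   - **Recenter.** While $\Omega(K,x)>\Omega_0$, for at most $\lceil1/\eta\rceil$ rounds:
     - Run $\mathcal A_{\sf local}$ with $Q=\{y\in(x+K)/2:\ \Omega(K,y)\le(1-\eta)\Omega(K,x)\}$, obtaining $z$ and $A$.
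     - Compute $\hat\Delta=\mathcal L(z)-\mathcal L(x)+\mathcal N(0,\sigma^2)$.
     - If $\hat\Delta\le5\tau$, *move*: set $x\leftarrow z$.
     - Otherwise, if $A(x)>2\tau$, *cut*: set $K\leftarrow\{\theta\in K:A(\theta)\ge2\tau\}$.
3. Output $\theta^{priv}=x$.

The algorithm is well defined on every run. The set $K$ always remains a convex body containing $x$. In a recentering round, $Q$ is compact and convex by Lemma 3.3. It is nonempty by Lemma 3.4, applied with $K'=K$ and $x'$ a center of $K$.

**Theorem 3.5 (Privacy guarantee).** *Algorithm 3 is $(\epsilon,\delta)$-differentially private.*

*Proof.* The values $K$, $x$, $B$ and $Q$ depend on the data only through earlier noisy releases. By (1), each gradient query has sensitivity 6 in the coordinates of its call. So a call to $\mathcal A_{\sf local}$ contributes $18/\sigma^2$ to the sum in (G1). A comparison $\hat\Delta$ has sensitivity 2 and contributes $2/\sigma^2$. There are at most $J$ calls and $J$ comparisons, for a total of at most $20J/\sigma^2=\epsilon^2/(20\log(1/\delta))$. ∎

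**Theorem 3.6 (Utility guarantee).** *Algorithm 3 has excess risk*
$$O\Big((1+S_{3p^2n})\,\log^{13}(np)\,\sqrt{\log(1/\delta)}\,/\,\epsilon\Big).$$

*Proof.* Call a step *good* if (2) holds and the noise in $\hat\Delta$, if any, is at most $\tau$ in absolute value. Suppose $\Omega(K,x)\le2\Omega_0$ at the start of a step. By (4) and Lemma 3.2, the step is then good with conditional probability at least $1-4\beta$.

We show that, as long as all steps are good, three invariants hold:

- $\theta^*\in K$;
- $\Omega(K,x)\le2\Omega_0$ at all times;
- $\Omega(K,x)\le\Omega_0$ before each descent.

It follows that all steps are good with probability at least $1-4\beta J=1-1/n$.

*Descent.* By (1), $\Omega$ at most doubles. Applying (2) at $(x+\theta^*)/2\in Q$ gives
$$\mathcal L(z)-\mathcal L(\theta^*)\le\tfrac12\big(\mathcal L(x)-\mathcal L(\theta^*)\big)+2\tau.$$

*Move.* If $\hat\Delta\le5\tau$, then $\mathcal L(z)\le\mathcal L(x)+6\tau$. Since $z\in Q$, the value of $\Omega$ falls by a factor $1-\eta$.

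*Cut.* If $\hat\Delta>5\tau$, then $\mathcal L(z)>\mathcal L(x)+4\tau$. By (2), every $\theta\in K$ with $\mathcal L(\theta)\le\mathcal L(x)$ has $A(\theta)>3\tau$. So the cut takes place, and the new set $K'$ contains both $x$ and $\theta^*$. It is disjoint from $Q$, because $A\le\tau$ on $Q$.

Let $x'$ be a center of $K'$, so that $\Omega(K',x')\le\eta^4\Omega(K,x)$. The point $(1-\eta)x+\eta x'$ lies in $(x+K)/2$. It also lies in $K'$, so it is not in $Q$. This rules out the second alternative of Lemma 3.4. Hence $\Omega(K',x)\le(1-\eta)\Omega(K,x)$.

Every recentering round therefore reduces $\Omega$ by a factor $1-\eta$, and $\lceil1/\eta\rceil$ rounds restore $\Omega\le\Omega_0$. This proves the invariants.

Each outer iteration halves $\mathcal L(x)-\mathcal L(\theta^*)$ and then adds $O(q\tau)$ to it. Its initial value is at most $n$, so its final value is at most $1+O(q\tau)$. Runs with a bad step add at most 1 to the expected risk, and so does the initial shrinking.

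Finally, $(2\Omega_0)^{1/s}=O(q^4W)$, because $q^{1/(q-1)}$ is bounded. Also $J=O(q\log n)$. Thus
$$q\tau=O\big(W\log^{6.5}(np)\sqrt{\log(1/\delta)}/\epsilon\big),$$
and Theorem 3.1 completes the proof. ∎

## 4 Lower Bounds on Excess Risk

The first bound is a reconstruction argument in the style of Dinur and Nissim [DN03].

**Theorem 4.1 (Lower bound for $(\epsilon,\delta)$-differentially private algorithms).** *If $\delta\le\epsilon/6$ and $n\ge2(p+N)/\epsilon$, then $R_n\ge S_N/(100\epsilon)$.*

*Proof.* Let $u$ be $N$-admissible, with $b+[0,r]^k\subseteq u(\mathcal C)\cap[0,1]^k$ and $r>0$. Then $k\le p$. Put $m=\lfloor1/\epsilon\rfloor$. For each vertex $t$ of the cube, form a data set consisting of

- $m$ copies of the loss $(t_i-u_i)_+$, for each $i\le k$;
- $n-km$ copies of the loss $\lambda\sum_iu_i$, where $\lambda=m/(2(n-km))$.

Since $\lambda\le\min(1/k,1/N)$, all these losses take values in $[0,1]$ and have subgradients in $\mathcal G$. Their sum is $\frac m2\sum_i(|u_i-t_i|+t_i)$. As $t\in u(\mathcal C)$, the excess risk of a point $\theta$ is $\frac m2\sum_i|u_i(\theta)-t_i|$.

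Consider two vertices that differ only in coordinate $i$. Let $P_0$ and $P_1$ be the output distributions for $t_i=b_i$ and $t_i=b_i+r$. Let $E$ be the event $u_i(\theta^{priv})\ge b_i+r/2$. The two data sets differ in $m$ points, so
$$P_1(E)\le eP_0(E)+em\delta\le eP_0(E)+\tfrac12.$$
It follows that $P_0(E)+P_1(E^c)\ge1/(2e)$. For a uniformly random vertex, we therefore have $\mathbb E|u_i(\theta^{priv})-t_i|\ge r/(8e)$. The excess risk is at least $mkr/(16e)\ge kr/(100\epsilon)$. ∎

**Note (Pure privacy).** For $\mathcal G=\mathbb R^p$, $\delta=0$ and $p\ge4$, the risk is $\Theta(\min(n,p/\epsilon))$ on every domain. The upper bound is the argument of [BST14, Section 3.1].

The lower bound is the usual packing argument [HT10]. Let $\|\cdot\|$ be the norm with unit ball $\mathcal C-\mathcal C$. By the Rogers–Shephard inequality, $\mathrm{vol}(\mathcal C-\mathcal C)\le4^p\,\mathrm{vol}(\mathcal C)$. So $\mathcal C$ contains $2^p$ points $z$ at pairwise distance at least $1/8$. For each, take $m=\min(n,\lfloor p/(4\epsilon)\rfloor)$ copies of $\|\theta-z\|$ and pad with zero losses. Risk below $m/64$ would give $2^p\cdot\frac34e^{-\epsilon m}\le1$, which is false.

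## 5 Cubes in Convex Sets and the Proof of Theorem 3.1

We first show that a large volume forces a large cube.

**Lemma 5.1.** *Let $u:\mathbb R^p\to\mathbb R^k$ be $N$-admissible, and let $Q\subseteq u(\mathcal C)$ be compact and convex. Suppose that $\|z\|_1\le H$ on $Q$ for some $H\ge k$, and that $\mathrm{vol}(Q)\ge(4t)^k$ for some $t>0$. Then*
$$S_N\ge\frac{t\,k^2}{4H\log_2^2(H/t)}.$$

*Proof.* Since $Q\subseteq[0,H]^k$, we have $H\ge4t$. We claim the following for every compact convex $Q\subseteq[0,H]^k$. If no projection of $Q$ onto more than $j$ coordinates contains an axis-parallel cube of side $t$, then
$$\mathrm{vol}(Q)\le(2t)^k(H/t)^j.$$

We argue by induction on $k$. The case $k=0$ is trivial. Let $Q'$ be the projection of $Q$ that drops the last coordinate, and let $Q^-=\{z\in Q:z+te_k\in Q\}$. Lines parallel to $e_k$ meet $Q$ in intervals, so
$$\mathrm{vol}(Q)\le t\,\mathrm{vol}(Q')+\mathrm{vol}(Q^-).$$
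The set $Q'$ satisfies the hypothesis with $j$. If $j=0$, then $Q^-$ is empty. Otherwise each slice of $Q^-$ with fixed last coordinate satisfies the hypothesis with $j-1$, because a cube in a projection of the slice extends along $e_k$. Integrating over the slices, each of the two terms is at most $t(2t)^{k-1}(H/t)^j$. This proves the claim.

By the claim, a projection of $Q$ onto some $j\ge k/\log_2(H/t)$ coordinates contains a cube of side $t$. The top corner of this cube has coordinate sum at most $H$. So at least $j/2$ of its coordinates are at most $2H/j$. Keep only these coordinates of $u$, and multiply them by $j/(2H)\le1$. The new map is $N$-admissible and shows that $S_N\ge\frac j2\cdot\frac{tj}{2H}$. ∎

We also need the reverse Urysohn inequality. It follows from theorems of Figiel and Tomczak-Jaegermann and of Pisier, together with the Rogers–Shephard inequality.

**Lemma 5.2** (see [AGM15, Chapter 6]). *For every convex body $Q\subset\mathbb R^k$, there is a linear map $V$ with $\det V=1$ and $w(VQ)\le O(k\log(2k))\cdot\mathrm{vol}(Q)^{1/k}$.*

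**Proof of Theorem 3.1.** Choose $x\in K$ and $B$ feasible at $x$ so as to minimize $w(BK)$. The minimum exists by compactness. Change coordinates so that $B=I$, and write $w_0=w(K)$. We may assume $w_0\ge1$, and we must show that $w_0=O(S_N\log^6N)$.

*Step 1: Optimality conditions.* The pair $(I,x)$ minimizes the scale-invariant function
$$(B,y)\ \mapsto\ w(BK)\cdot\max_{u\in\mathcal U}\frac{|B^{-\top}\nabla u|}{1+u(y)}$$
over invertible $B$ and $y\in K$. At $(I,x)$ the maximum equals 1. Let $\mathcal U_0$ be the compact set of functions that attain it. For $u\in\mathcal U_0$, put
$$v_u=\frac{1+u}{1+u(x)},\qquad a_u=\nabla v_u,\qquad\text{so that }|a_u|=1.$$
Let $\theta(\gamma)$ be the almost surely unique maximizer of $\langle\gamma,\cdot\rangle$ over $K$, and let $X=\mathbb E[\theta(\gamma)\gamma^\top]$.

Fix a matrix $\Gamma$ and a point $\theta\in K$. Take the right derivative at $t=0$ of the logarithm of the function above, along $(I+t\Gamma,\ x+t(\theta-x))$. By Danskin's formula for the derivative of a maximum,
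$$\max_{u\in\mathcal U_0}\Big[\frac{\operatorname{tr}(\Gamma X)}{w_0}-a_u^\top\Gamma a_u+1-v_u(\theta)\Big]\ge0.$$
The bracket is affine in $(\Gamma,\theta)$. By the minimax theorem, there is a single probability measure $\mu$ on $\mathcal U_0$ under which its mean is nonnegative for all $(\Gamma,\theta)$. Put $M=\mathbb E_\mu\,a_ua_u^\top$. Since $\Gamma$ is unrestricted,
$$X=w_0M,\qquad\operatorname{tr}M=1,\qquad\mathbb E_\mu\,v_u(\theta)\le1\ \text{ for all }\theta\in K.\tag{5}$$

*Step 2: Choosing an admissible map.* Rotate the coordinates so that $M=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. Put $h=1+\log p$. Since $\sum_{k\le p}1/k\le h$, some $k$ satisfies $\lambda_k\ge1/(kh)$. A bar over a vector will denote its first $k$ coordinates.

We use volume sampling [DRVW06]. Let $D=\det(\bar a_{u_1},\dots,\bar a_{u_k})$. For independent draws from $\mu$, expanding the determinant gives
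$$\mathbb E D^2=k!\,\lambda_1\cdots\lambda_k\ge(eh)^{-k},\qquad\frac{\mathbb E[D^2\mid u_1]}{\mathbb ED^2}=\frac1k\sum_{i\le k}\frac{(a_{u_1})_i^2}{\lambda_i}\le h.$$
Now draw $(u_1,\dots,u_k)$ from $\mu^k$ reweighted by $D^2/\mathbb ED^2$. Put $v=(v_{u_1},\dots,v_{u_k})$ and $Z=v(\theta(\gamma))$.

Under the new law, each $u_j$ has density at most $h$ with respect to $\mu$. By (5), the quantity $\mathbb E_\gamma\|Z\|_1$ has mean at most $kh$, so it exceeds $3kh$ with probability at most $1/3$. Also, $D^2<\frac12(eh)^{-k}$ has probability at most $1/2$. We may therefore fix a tuple with
$$\mathbb E_\gamma\|Z\|_1\le3kh,\qquad D^2\ge(2eh)^{-k}.$$

The map $v$ is $N$-admissible. Indeed, $a_u\in\mathcal G$ and $0\le v_u\le1+(p+1)n\le N/p$ on $\mathcal C$. By (5), the $k\times k$ matrix $Y=\mathbb E[Z\bar\gamma^\top]$ has entries $Y_{ji}=w_0\lambda_i(a_{u_j})_i$. Hence
$$k\,|\det Y|^{1/k}\ge k\,w_0\lambda_k|D|^{1/k}\ge\frac{w_0}{3h^{3/2}}.\tag{6}$$

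*Step 3: From the determinant to volume.* Put $H=6kh$ and
$$Q=\{z\in v(K):\|z\|_1\le H\},\qquad z_0=\mathbb EZ,\qquad\rho=1+2\|Z\|_1/H.$$
Since $D\ne0$, the set $v(K)$ is a convex body. It contains $z_0$, and $\|z_0\|_1\le H/2$, so $Q$ is a convex body too. Moreover,
$$z_0+(Z-z_0)/\rho\in Q,\qquad\mathbb E\rho\le2,\qquad\rho\le N.$$

Take $V$ from Lemma 5.2, and choose an orthogonal $O$ such that $VYO^\top$ is positive semidefinite. Let $\xi=\max_{z\in Q}\langle V(z-z_0),O\bar\gamma\rangle$. By the inequality of arithmetic and geometric means,
$$k\,|\det Y|^{1/k}\le\operatorname{tr}(VYO^\top)=\mathbb E\langle V(Z-z_0),O\bar\gamma\rangle\le\mathbb E[\rho\,\xi].$$

Let $r=2+\log N$. By (G2) and (G3), $\|\xi\|_{L_r}=O(\sqrt r)\,w(VQ)$. The bounds on $\rho$ give $\|\rho\|_{L_{r/(r-1)}}\le2N^{1/r}\le2e$. Hölder's inequality and Lemma 5.2 now yield
$$k\,|\det Y|^{1/k}\le O\big(kh\sqrt{\log N}\big)\cdot\mathrm{vol}(Q)^{1/k}.$$

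Combining this with (6) and $h=O(\log N)$, we get $\mathrm{vol}(Q)\ge(4t)^k$ for $t=c_0w_0/(k\log^3N)$, where $c_0>0$ is an absolute constant. Since $w_0\ge1$, we have $\log(H/t)=O(\log N)$. Lemma 5.1 then gives $w_0=O(S_N\log^6N)$. ∎

## Appendix A: Cube Numbers of Specific Domains

In this appendix $\mathcal G=\mathbb R^p$ and $p\ge2$. The symbols $\gtrsim$ and $\lesssim$ hide constants that depend at most on $\kappa$. The last column of Table 1 follows from the next theorem together with Theorems 2.2, 3.6 and 4.1.

**Theorem A.1.**

1. *Every convex body has $S_p\gtrsim\sqrt p/\log^2p$.*
2. *A polytope with $F$ facets has $S_{2p^2}\gtrsim p/\big(\sqrt{\log F}\,\log^2(p\log F)\big)$.*
3. *The $\ell_1$ ball has $S_{p^2}\ge p-1$.*
4. *The set of $m\times m$ density matrices has $S_{m^2}\gtrsim m^{3/2}/\log^2m$.*
5. *Let $1<\kappa<\infty$ and $\bar\kappa=\max(\kappa,2)$. The $\ell_\kappa$ ball has $S_p\ge p^{1-1/\kappa}$ and $S_N\lesssim p^{1-1/\bar\kappa}\log^{1/\bar\kappa}(2N)$.*

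*Proof.* Parts 1 and 2 use John's theorem and the Dvoretzky–Rogers lemma [AGM15], in the following form. For any compact set that spans $\mathbb R^p$, there are coordinates in which it lies in the unit ball and contains $p$ vectors $a_i$ with $|\det(a_1,\dots,a_p)|\ge e^{-p/2}$.

*Part 1.* Apply this to the polar of $\mathcal C-\mathcal C$. Then $\mathcal C-\mathcal C$ contains the unit ball, so $\mathrm{vol}(\mathcal C)^{1/p}\gtrsim p^{-1/2}$ by the Rogers–Shephard inequality. The functions $u_i=\langle a_i,\cdot\rangle-\min_{\mathcal C}\langle a_i,\cdot\rangle$ take values in $[0,1]$ on $\mathcal C$. Apply Lemma 5.1 with $Q=u(\mathcal C)$ and $H=p$.

*Part 2.* Place the centroid at the origin, and write the facet inequalities as $1+\langle a,\theta\rangle\ge0$. Each left side is at most $p+1$ on $\mathcal C$. Apply the statement above to the $F$ vectors $a$, and put $u_i=1+\langle a_i,\cdot\rangle$.

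The set $P=\{\theta:|\langle a,\theta\rangle|\le1\text{ for all }a\}$ lies in $\mathcal C$. By a union bound, it contains $\gamma/\sqrt{2\log(4F)}$ with probability at least $1/2$. Hence $\mathrm{vol}(P)^{1/p}\gtrsim1/\sqrt{\log F}$. Apply Lemma 5.1 with $Q=u(P)$ and $H=2p$.

*Part 3.* For $i<p$, let $u_i(\theta)=p\big(\theta_i+\frac12(1-\sum_j\theta_j)\big)$. Checking the vertices shows that $0\le u_i\le p$ on $\mathcal C$. On the facet $\{\theta\ge0,\ \sum_j\theta_j=1\}$ we have $u_i=p\theta_i$, so $u(\mathcal C)\supseteq[0,1]^{p-1}$.

*Part 4.* For $i<j$, let $u_{ij}(\theta)=\frac m2(e_i+e_j)^\top\theta\,(e_i+e_j)$. These $k=\binom m2$ functions are nonnegative and sum to at most $m^2$. If $E$ is symmetric, has zero diagonal and satisfies $\|E\|\le1$, then $\theta=(I+E)/m$ is a density matrix with $u_{ij}(\theta)=1+E_{ij}$.

Take the entries of $E$ above the diagonal to be independent and uniform in $[-c_1/\sqrt m,\,c_1/\sqrt m]$, for a small constant $c_1$. By the standard norm bound for random matrices, $\|E\|\le1$ with probability at least $1/2$. So $\mathrm{vol}(u(\mathcal C))^{1/k}\gtrsim m^{-1/2}$. Apply Lemma 5.1 with $Q=u(\mathcal C)$ and $H=m^2$.

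*Part 5.* For the lower bound, take $u_i=(1+\theta_i)/2$.

For the upper bound, let $u$, $k$ and $r>0$ be as in Definition 1.1. Choose a preimage in $\mathcal C$ for each vertex of the cube, and multiply it by $1-1/(2N)$. Pick a vertex uniformly at random. Let $y_j$ be the conditional mean of the resulting point, given the first $j$ coordinates of the vertex.

Fix the first $j-1$ coordinates and write $y=y_{j-1}$. Then $y_j=y\pm v$ with equal probabilities, for some vector $v$. We have $u_j(y)\le3/2$ and $|\langle\nabla u_j,v\rangle|\ge r/4$. So $u_j$ is negative at one of the points $y\pm(8/r)v$, and that point lies outside $\mathcal C$.

Put $f(\theta)=1-\sum_i|\theta_i|^\kappa$ and $D(v)=f(y)+\langle\nabla f(y),v\rangle-f(y+v)$. By Taylor's formula, $D(v)$ is comparable to $\sum_i(|y_i|+|v_i|)^{\kappa-2}v_i^2$. Hence $D(tv)\lesssim|t|^{\bar\kappa}D(\pm v)$ for $|t|\ge1$. Since $f<0$ outside $\mathcal C$, we have
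$$|\langle\nabla f(y),v\rangle|\ge rf(y)/16\qquad\text{or}\qquad D(\pm v)\gtrsim r^{\bar\kappa}f(y).$$

In both cases $f(y+v)f(y-v)\le(1-c_\kappa r^{\bar\kappa})f(y)^2$ for a constant $c_\kappa>0$. So $\mathbb E\log f(y_j)$ decreases by at least $c_\kappa r^{\bar\kappa}/2$ at each of the $k$ steps. Since $1/(2N)\le f(y_j)\le1$, this gives $kr^{\bar\kappa}\lesssim\log(2N)$. The claim follows from $kr=k^{1-1/\bar\kappa}(kr^{\bar\kappa})^{1/\bar\kappa}$ and $k\le p$. ∎
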